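\documentclass[conference]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{prf}{Proof}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{Integrality Corrections to the\\ Bukh--Cox and Levenshtein Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lower bounds on the coherence of line packings typically come from linear programming, and Magsino, Mixon and Parshall showed that the Bukh--Cox bound for $d+k$ lines is no exception. We ask how much room these programs leave. Over the reals and for $k\geq256$, we improve the Bukh--Cox bound by a factor of $1+\rho^2/(600k\log k)$, where $\rho$ is the distance from $\sqrt{k+2}$ to the nearest odd integer. When $k$ is a power of $4$, this gain is optimal up to a factor $O(\log k)$ for infinitely many $d$. We then apply Bukh--Cox duality to the projections onto $d^2+\lfloor\kappa d\rfloor$ lines in $\C^d$. For fixed non-integer $\kappa>1$ and large $d$, this improves the Levenshtein bound by a factor of $1+\Omega(1/d)$. If $\kappa<3$, this order is optimal for infinitely many $d$, and no such improvement holds at $\kappa=1,2,3$.
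\end{abstract}

\section{Introduction}
The \textit{line packing problem} asks for $n$ lines through the origin of $\R^d$ or $\C^d$ whose smallest angle is as large as possible. Equivalently, one seeks unit vectors $X=\{x_i\}_{i=1}^n$ of least coherence
\[
\mu(X):=\max_{i\neq j}|\langle x_i,x_j\rangle|.
\]
Optimality is usually certified by the Welch, orthoplex or Levenshtein bound, or, when $k=n-d$ is small, by the bound of Bukh and Cox \cite{BC}. Magsino, Mixon and Parshall \cite{MMP} derived the last of these from a Delsarte-type linear program (see also \cite{Gla}), and they suggested that this viewpoint might produce sharper bounds.

If $\C^k$ contains $k^2$ equiangular lines, then the complex Bukh--Cox bound is attained whenever $k^2$ divides $n$. The existence of these lines is Zauner's conjecture, a proof of which was recently announced (see \cite{VO} for references). The real case is far less settled. There, the bound reads
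\begin{equation}\label{eq:bc}
\mu(X)\geq\frac{1}{\beta_kn-1},\qquad
\beta_k:=\frac{2+(k-1)\sqrt{k+2}}{k(k+1)},
\end{equation}
and it beats the Welch bound once $n>k(k+1)/2$. The number $k\beta_k$ is also the bound on real projection constants stated by K\"onig and Tomczak-Jaegermann \cite{KTJ} and proved by Der\k{e}gowska and Lewandowska \cite{DL}. For even $k\geq4$ with $k+2$ not a square, Sivashankar, Tang and Wakhare \cite{STW} lowered $\beta_k$ by $\frac12(2k)^{-4k-8}$.

We show that for every $k\geq256$, one may replace $\beta_k$ with
\[
\Big(1-\frac{\rho^2}{600k\log k}\Big)\beta_k,
\]
where $\rho$ is the distance from $\sqrt{k+2}$ to the nearest odd integer. If $k$ is a power of $4$, then $\rho$ is close to $1$, and known packings prevent any factor below $1-1/k$. For these $k$, this determines how far the constant in \eqref{eq:bc} can be improved, up to a logarithm. We gain nothing when $k+2$ is an odd square.

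Bukh--Cox duality is effective when the number of vectors exceeds the dimension by at most about its square root. This happens a second time in line packing, since the projections onto $n=d^2+\kappa d$ lines in $\C^d$ lie in a real space of dimension $d^2$. For $\kappa\geq1$, the Levenshtein bound (see \cite{HHM}) states that
\begin{equation}\label{eq:lev}
\frac{1}{\mu(X)^2}\leq d-\frac{(\kappa-1)(d-1)}{d+2\kappa-1},
\end{equation}
which is $d-(\kappa-1)+O(1/d)$ for bounded $\kappa$. Necessary conditions for equality in the Levenshtein bound appear in \cite{HHM,XXY}. Writing $\{\kappa\}$ for the fractional part, we prove that for bounded $\kappa\geq1$,
\[
\frac{1}{\mu(X)^2}\leq d-(\kappa-1)-\frac{\{\kappa\}(1-\{\kappa\})}{22\kappa^2}+O(1/d),
\]
along with a real analogue. For $\kappa\in[1,3]$, it follows that the constant term $\kappa-1$ is asymptotically attained along some sequence of dimensions precisely when $\kappa$ is an integer.

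Both improvements come from integrality. Section~II proves a parity constraint on the inner products of real unit vectors, and Section~III adds it to the linear program of \cite{MMP}. Section~IV shows that certain weighted graphs have nearly integral normalized degree, and Section~V applies this to the Levenshtein bound. The packings used for comparison are all known; our contribution is the two lower bounds.

\section{The Parity Lemma}
Logarithms are natural, $\one$ is the all-ones vector, and $J$ is the all-ones matrix. In this section and the next, $a:=\sqrt{k+2}$, $b$ is an odd integer nearest to $a$, and $\rho:=|a-b|\in[0,1]$. Define
\[
g(t):=\min\{(at-1)^2,\ \rho^2/8\}.
\]
A theorem of Neumann \cite{LS} says that if more than $2k$ lines in $\R^k$ are equiangular with cosine $1/a$, then $a$ is an odd integer. The following lemma is a quantitative version that is linear in the distribution of inner products. Its first step plays a determinant against the AM--GM inequality, a device applied to exactly equiangular lines in \cite{GKMS}. We use that step on a random sample of only $O(k\log k)$ vectors, which is what makes the estimate nearly sharp.

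\begin{lemma}\label{lem:parity}
Let $k\geq256$. For all unit vectors $z_1,\ldots,z_n\in\R^k$ and weights $r_1,\ldots,r_n\geq0$,
\[
\sum_{i,j=1}^n r_ir_j\,g(|\langle z_i,z_j\rangle|)
\geq\frac{\rho^2}{64k\log k}\Big(\sum_{i=1}^nr_i\Big)^2.
\]
\end{lemma}

\begin{prf}
We may assume $\rho>0$ and $\sum_ir_i=1$. Put $m_0:=4k\log k$. We first claim that any $m\geq m_0$ unit vectors $u_1,\ldots,u_m\in\R^k$, not necessarily distinct, satisfy
\begin{equation}\label{eq:claim}
\sum_{i\neq j}\big(a|\langle u_i,u_j\rangle|-1\big)^2\geq\frac{\rho^2m}{4}.
\end{equation}
Suppose not, and note that $m\geq20k$. Let $G$ be the Gram matrix of the $u_i$. Let $S$ be the symmetric matrix with diagonal entries $b$ and off-diagonal entries $\operatorname{sgn}G_{ij}$, where $\operatorname{sgn}0:=1$. Then $F:=S-aG$ satisfies
\[
|\tr F|=\rho m,\qquad \|F\|_F^2<\tfrac54\rho^2m.
\]
Writing $s$ for the rank of $S$, we have
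\[
s+k\geq\operatorname{rank}F\geq\frac{(\tr F)^2}{\|F\|_F^2}>\frac{4m}{5},
\]
and so $s-k>7m/10$.

The product of the nonzero eigenvalues of $S$ is the sum of its principal $s\times s$ minors. Every entry of $S$ is odd, so subtracting the first row from the others shows that each such minor is divisible by $2^{s-1}$. Thus, the nonzero singular values $\nu_1\geq\cdots\geq\nu_s$ of $S$ have product at least $2^{s-1}$. On the other hand, $b^2\leq m$ gives
\[
\sum_{i\leq k}\nu_i^2\leq\|S\|_F^2\leq2m^2.
\]
Since $aG$ has rank at most $k$, the Eckart--Young theorem gives
\[
\sum_{i>k}\nu_i^2\leq\|F\|_F^2\leq\tfrac{25}{14}(s-k).
\]
Applying AM--GM to each of these two groups,
\[
4^{s-1}\leq\Big(\frac{2m^2}{k}\Big)^k\Big(\frac{25}{14}\Big)^{s-k},
\]
whence $(56/25)^{s-k}\leq(m^2/k)^k$. Put $x:=m/k$. Since $x\geq4\log k$ and $x\geq20$, taking logarithms yields
\[
0.56x<\tfrac{7}{10}x\log\tfrac{56}{25}\leq\log k+2\log x\leq0.25x+0.3x.
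\]
This contradiction proves \eqref{eq:claim}.

Next, take any $N$ unit vectors $u_1,\ldots,u_N\in\R^k$, and let $p$ count the pairs $i<j$ with $(a|\langle u_i,u_j\rangle|-1)^2>\rho^2/8$. Deleting one member of each such pair leaves $m\geq N-p$ vectors. Their contribution to the sum below is at least $\rho^2(m-m_0)/4$, by \eqref{eq:claim} if $m\geq m_0$ and trivially otherwise. Hence,
\begin{align*}
\sum_{i\neq j}g(|\langle u_i,u_j\rangle|)
&\geq2p\cdot\frac{\rho^2}{8}+\frac{\rho^2}{4}(N-p-m_0)\\
&=\frac{\rho^2}{4}(N-m_0).
\end{align*}
Finally, let $N:=\lceil2m_0\rceil$, and draw the $u_i$ independently, choosing $z_j$ with probability $r_j$. Taking expectations,
\[
\sum_{i,j}r_ir_j\,g(|\langle z_i,z_j\rangle|)
\geq\frac{\rho^2(N-m_0)}{4N(N-1)}\geq\frac{\rho^2}{16m_0},
\]
because $N-m_0\geq N/2$ and $N-1\leq2m_0$. \qed
\end{prf}

\section{The Real Bukh--Cox Bound}
Let $T(k,n)$ denote the set of $Y\in\R^{k\times n}$ with $YY^\top=\frac nkI$, and let $\gamma(k,n)$ be the maximum of the entrywise $1$-norm $\|Y^\top Y\|_1$ over $T(k,n)$. The duality of Bukh and Cox \cite{BC} states that any $n=d+k$ unit vectors $X$ in $\R^d$ satisfy
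\begin{equation}\label{eq:dual}
\mu(X)\geq\frac{n}{\gamma(k,n)-n}.
\end{equation}
This is Lemma~1 of \cite{MMP}, whose proof applies unchanged over $\R$.

\begin{thm}\label{thm:frame}
Let $k\geq256$. Every $Y\in T(k,n)$ satisfies
\[
\|Y^\top Y\|_1\leq\Big(1-\frac{\rho^2}{600k\log k}\Big)\beta_kn^2.
\]
\end{thm}

\begin{prf}
Write the columns of $Y$ as $y_i=r_iz_i$ with $r_i\geq0$ and $\|z_i\|_2=1$. Put $t_{ij}:=|\langle z_i,z_j\rangle|$ and
\[
M_\ell:=\frac1{n^2}\sum_{i,j}r_ir_jt_{ij}^\ell,
\]
so that our task is to bound $M_1$. We have
\begin{equation}\label{eq:moments}
M_0\leq1,\qquad M_2\leq\frac1k,\qquad M_4\geq\frac{3M_0}{k(k+2)}.
\end{equation}
The first inequality follows from $\sum_ir_i^2=n$. The second follows from $2r_ir_j\leq r_i^2+r_j^2$ and $\sum_jr_j^2t_{ij}^2=n/k$. The third is Sidelnikov's inequality; see \cite[Lemma~3.3]{STW}.

Put $c:=2(a+1)^2/a$. As in \cite[Lemma~4.4]{STW}, the slack in the linear program is the polynomial
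\begin{align*}
H(t)&:=(at-1)^2(1-t)(t+1+2/a)\\
&\phantom{:}=1+2/a-ct+(a^2+2a+3)t^2-a^2t^4.
\end{align*}
For $t\in[0,1]$, we have $H(t)\geq(at-1)^2(1-t^2)$, and so
\[
g(t)=g(t)(1-t^4)+g(t)t^4\leq2H(t)+\frac{\rho^2}{8}t^4.
\]
Substituting the expansion of $H$ gives
\[
ct\leq1+\frac2a+(a^2+2a+3)t^2-\Big(a^2-\frac{\rho^2}{16}\Big)t^4-\frac{g(t)}2.
\]
Evaluate at $t_{ij}$, multiply by $r_ir_j/n^2$, and sum. Then \eqref{eq:moments} and Lemma~\ref{lem:parity} imply
\[
cM_1\leq\frac{a^2+2a+3}{k}+\Big(1+\frac2a-\frac3k-\eta\Big)M_0,
\]
where
\[
\eta:=\frac{\rho^2}{128k\log k}\Big(1-\frac{24\log k}{k+2}\Big).
\]
The coefficient of $M_0$ is positive, so we may replace $M_0$ with $1$. Since $\beta_k=\frac{(a+2)(a-1)}{k(a+1)}$, we have
\[
\frac{a^2+2a}{k}+1+\frac2a=2\Big(1+\frac2a\Big)\Big(1+\frac1k\Big)=c\beta_k,
\]
and therefore $cM_1\leq c\beta_k-\eta$. For $k\geq256$, we have $c\beta_k\leq2.26$ and $1-24\log k/(k+2)\geq0.484$. Hence $\eta/(c\beta_k)\geq\rho^2/(600k\log k)$, as desired. \qed
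\end{prf}

The constraints \eqref{eq:moments} cannot give any improvement on their own. Indeed, the probability distribution with mass $\frac{2}{k(k+1)}$ at $t=1$ and the remaining mass at $t=1/a$ satisfies all three with equality, and its mean is $\beta_k$.

Inserting Theorem~\ref{thm:frame} into \eqref{eq:dual} gives the first part of the following result. The second part uses the packings that Bukh and Cox \cite{BC} built from mutually unbiased bases.

\begin{cor}\label{cor:bc}
Let $k\geq256$ and $n=d+k$. Any $n$ unit vectors $X$ in $\R^d$ satisfy
\[
\mu(X)\geq\Big(1+\frac{\rho^2}{600k\log k}\Big)\frac{1}{\beta_kn-1}.
\]
If $k$ is a power of $4$ and $k(k+2)/2$ divides $n$, then the optimal coherence $\mu$ satisfies
\[
1+\frac{1}{700k\log k}\leq(\beta_kn-1)\mu\leq1+\frac1k.
\]
\end{cor}

\begin{prf}
The first claim follows from $(1-\xi)\beta_kn-1\leq(1-\xi)(\beta_kn-1)$ with $\xi=\rho^2/(600k\log k)$. If $k$ is a power of $4$, then $\sqrt k$ is even and $0<a-\sqrt k<1/\sqrt k$. Thus $\rho>15/16$, which gives the lower bound on $\mu$.

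For such $k$, there are $k/2+1$ mutually unbiased bases in $\R^k$ \cite{CCKS}. Let $G$ be their Gram matrix, of order $N=k(k+2)/2$. Then $E:=\sqrt k\,G-(\sqrt k-1)I$ has unit diagonal and entries in $\{0,\pm1\}$. Its largest eigenvalue is $\theta=k^{3/2}/2+1$, with multiplicity $k$. If $n=\ell N$, it follows that
\[
(\ell\theta I-E\otimes J_\ell)/(\ell\theta-1)
\]
is the Gram matrix of $n$ unit vectors in $\R^{n-k}$ with coherence $1/(\ell\theta-1)$. Since $(k-1)^2(k+2)\leq k^3$, we have $\beta_kn\leq\frac{k+2}{k+1}\ell\theta$. As $\ell\theta\geq k+1$, we conclude that
\[
\frac{\beta_kn-1}{\ell\theta-1}\leq1+\frac{1}{k+1}\cdot\frac{\ell\theta}{\ell\theta-1}\leq1+\frac1k.
\]
This is the upper bound on $\mu$. \qed
\end{prf}

The largest absolute projection constant of a real $k$-dimensional normed space is $\lambda(k)=\sup_nk\gamma(k,n)/n^2$ \cite{Bas,DL}. Since $\beta_k\geq1/a$, Theorem~\ref{thm:frame} gives
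\[
k\beta_k-\lambda(k)\geq\frac{\rho^2}{600\sqrt{k+2}\,\log k}\qquad(k\geq256).
\]
For powers of $4$, the packings above show that the left-hand side is $O(1/\sqrt k)$. Since $\sqrt{k+2}$ is equidistributed modulo $2$, the integers $k$ with $\rho\geq\rho_0$ have density $1-\rho_0$ for each $\rho_0\in[0,1]$. Also, $\rho\geq1/(2a+1)$ whenever $k+2$ is not an odd square. We do not know whether the logarithm can be removed.

\section{The Degree Lemma}
Define $\psi(x):=\{x\}(1-\{x\})$. This is the least variance of an integer-valued random variable with mean $x$, and so
\begin{equation}\label{eq:psi}
\psi(x+y)\leq\psi(x)+\psi(y)\leq\psi(x)+|y|.
\end{equation}
The model for the next lemma is a graph assembled from cliques of size about $L$, any two of which share at most one vertex. Each clique contributes an eigenvalue near $L$, and each degree is nearly an integer multiple of $L$. Clique structures of this kind are familiar from the theory of strongly regular graphs \cite{Neu}. We need a version that allows weights and tolerates an error of constant size.

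\begin{lemma}\label{lem:degree}
Let $W$ be a symmetric $n\times n$ matrix with entries in $[0,1]$, let $L>0$, and let $\epsilon\in[0,1]$. Suppose $W\preceq LI+\epsilon J$, and that $L$ is an eigenvalue of $W$ with multiplicity at least $k$. Put
\[
\Delta:=1+\frac{\epsilon n}{L},\qquad\sigma:=\Delta-\frac{kL}{n}.
\]
Then $\sigma\geq0$ and
\[
\psi(\Delta)\leq20\Delta^2\sigma+128\Delta^4\epsilon.
\]
\end{lemma}

\begin{prf}
Put $A:=W/L$, and let $w_i$ be the $i$th column of $W$. Define normalized degrees and triangle counts by
\[
\delta_i:=\frac{\one^\top w_i}{L},\qquad\tau_i:=\frac{w_i^\top Ww_i}{L^2}.
\]
A bar denotes the average over $i$. Write $\sigma=\sigma_1+\sigma_2$, where $\sigma_1:=\Delta-\bar\delta$ and $\sigma_2:=\bar\delta-kL/n$.

We begin with spectral estimates. Since $A\preceq\Delta I$ and $A$ is entrywise nonnegative, its eigenvalues lie in $[-\Delta,\Delta]$ by Perron--Frobenius. Thus $Q:=I+\frac{\epsilon}{L}J-A$ satisfies $0\preceq Q\preceq2\Delta I$. The $i$th entry of $Q\one$ is $\Delta-\delta_i$, so $\sigma_1=\one^\top Q\one/n\geq0$ and
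\begin{equation}\label{eq:var}
V:=\frac1n\sum_i(\delta_i-\Delta)^2\leq2\Delta\sigma_1.
\end{equation}
Next, $A$ has $k$ eigenvalues equal to $1$, and $W_{ij}^2\leq W_{ij}$. Hence
\[
k\leq\tr A^2\leq n\bar\delta/L,
\]
which gives $\sigma_2\geq0$. Each of the other eigenvalues $t$ satisfies $t^3\geq-\Delta t^2$, so $\tr A^3\geq k-\Delta(\tr A^2-k)$. Since $\bar\tau=\frac Ln\tr A^3$, it follows that
\begin{equation}\label{eq:tri}
\bar\delta-\bar\tau\leq(1+\Delta)\sigma_2.
\end{equation}

We now pass from neighborhoods to their intersections. For $u\in[0,1]^n$, define
\[
|u|:=\frac{\one^\top u}{L},\qquad e(u):=|u|-\frac{u^\top Wu}{L^2}.
\]
Since $\|u\|_2^2\leq\one^\top u$, our hypotheses give
\begin{equation}\label{eq:e}
-\epsilon|u|^2\leq e(u)\leq|u|.
\end{equation}
For $u,v\in[0,1]^n$, write $uv$ for the entrywise product. Then $u+v-uv\in[0,1]^n$, and expanding shows that
\begin{multline*}
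e(u)+e(v)-e(uv)-e(u+v-uv)\\
=\frac{2}{L^2}(u-uv)^\top W(v-uv)\geq0.
\end{multline*}
Put $e_i:=e(w_i)+2\epsilon\delta_i^2=\delta_i-\tau_i+2\epsilon\delta_i^2$. By \eqref{eq:e}, we have $e_i\geq0$ and $e(w_i+w_j-w_iw_j)\geq-2\epsilon(\delta_i^2+\delta_j^2)$. Therefore,
\begin{equation}\label{eq:meet}
e(w_iw_j)\leq\min\{e_i+e_j,\ \delta_i\}.
\end{equation}
Also, $\sum_i\delta_i^2=\|A\one\|_2^2\leq\Delta^2n$, so \eqref{eq:tri} gives
\begin{equation}\label{eq:ebar}
\bar e\leq(1+\Delta)\sigma_2+2\Delta^2\epsilon.
\end{equation}

Next, we show that most degrees are nearly integers. Call $i$ \textit{light} if $\delta_i\leq2\Delta$, and \textit{heavy} otherwise. Fix a light $i$, and set
\[
R:=\operatorname{diag}(w_i)^{1/2},\quad B:=RAR,\quad C:=\frac{B}{1+\epsilon\delta_i}.
\]
Then $B\preceq R^2+\frac\epsilon LRJR\preceq(1+\epsilon\delta_i)I$, so $C\preceq I$. Moreover, $\tr B^2\leq\tau_i\leq\delta_i(1+\epsilon\delta_i)$ by \eqref{eq:e}, and so
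\[
\tr C^3\leq\tr C^2\leq\delta_i.
\]
Every real $t\leq1$ satisfies $\psi(t^2)\leq2(t^2-t^3)$. Indeed, $\psi(t^2)=t^2(1-t)(1+t)$ for $t\in[0,1]$, while $\psi(t^2)\leq t^2$ for $t<0$. Summing over the eigenvalues of $C$ and using \eqref{eq:psi},
\begin{align*}
\psi(\delta_i)&\leq2(\tr C^2-\tr C^3)+(\delta_i-\tr C^2)\\
&\leq2(\delta_i-\tr C^3).
\end{align*}
We may replace $C$ by $B$ at small cost, since
\[
\tr B^3-\tr C^3\leq\big((1+2\Delta\epsilon)^3-1\big)2\Delta\leq54\Delta^4\epsilon.
\]
Expanding the definitions gives
\begin{gather*}
\tau_i=\sum_jA_{ij}|w_iw_j|,\\
\tr B^3=\sum_jA_{ij}\frac{(w_iw_j)^\top W(w_iw_j)}{L^2}.
\end{gather*}
As $\delta_i-\tau_i\leq e_i$, every light $i$ therefore satisfies
\begin{equation}\label{eq:local}
\psi(\delta_i)\leq2e_i+2\sum_jA_{ij}e(w_iw_j)+108\Delta^4\epsilon.
\end{equation}
Following \eqref{eq:meet}, bound $e(w_iw_j)$ by $e_i+e_j$ when $j$ is light, and by $2\Delta$ when $j$ is heavy. A heavy $j$ satisfies $\Delta\delta_j\leq2(\delta_j-\Delta)^2$, and so
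\[
\frac1n\sum_{i\text{ light}}\sum_jA_{ij}e(w_iw_j)\leq4\Delta\bar e+4V.
\]
With this, \eqref{eq:local} gives
\begin{equation}\label{eq:upper}
\frac1n\sum_{i\text{ light}}\psi(\delta_i)\leq(2+8\Delta)\bar e+8V+108\Delta^4\epsilon.
\end{equation}

Finally, we compare the degrees with $\Delta$. Consider
\[
P(x):=(x-\lfloor\Delta\rfloor)(\lfloor\Delta\rfloor+1-x).
\]
Then $P\leq\psi$ everywhere, $P(\Delta)=\psi(\Delta)$, $|P'(\Delta)|\leq1$, and $P(\delta_i)\leq0$ for heavy $i$. Expanding $P$ about $\Delta$,
\[
\frac1n\sum_{i\text{ light}}\psi(\delta_i)\geq\frac1n\sum_iP(\delta_i)\geq\psi(\Delta)-\sigma_1-V.
\]
Together with \eqref{eq:var}, \eqref{eq:ebar} and \eqref{eq:upper}, this yields
\[
\psi(\Delta)\leq(1+18\Delta)\sigma_1+(2+8\Delta)(1+\Delta)\sigma_2+128\Delta^4\epsilon.
\]
Since $\Delta\geq1$, the coefficients of $\sigma_1$ and $\sigma_2$ are at most $20\Delta^2$. \qed
\end{prf}

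\section{The Levenshtein Bound via Duality}
We treat both fields at once. Let $D$ be the real dimension of the space of self-adjoint $d\times d$ matrices. Over $\C$, we have $D=d^2$ and put $h:=1$. Over $\R$, we have $D=d(d+1)/2$ and put $h:=2$. Write
\[
n=D+\frac{\kappa d}{h},
\]
so that $\kappa=1$ corresponds to the size of a maximal set of mutually unbiased bases. For bounded $\kappa\geq1$, the Levenshtein bound is $\mu(X)^{-2}\leq d-h(\kappa-1)+O(1/d)$ in either field.

\begin{thm}\label{thm:lev}
Fix $K\geq1$, and let $1\leq\kappa\leq K$. Any $n=D+\kappa d/h$ unit vectors $X$ in $\R^d$ or $\C^d$ satisfy
\[
\frac{1}{\mu(X)^2}\leq d-h\Big(\kappa-1+\frac{\psi(\kappa)}{22\kappa^2}\Big)+O(1/d),
\]
where the implied constant depends only on $K$.
\end{thm}

\begin{prf}
Put $L:=\mu(X)^{-2}$, $\epsilon:=1-L/d$ and $k:=n-D$. Since $n>D$, the orthoplex bound \cite{CHS} gives $L\leq d$, and so $\epsilon\in[0,1]$. Let $\Gamma$ be the Gram matrix of the projections $x_ix_i^*$, that is, $\Gamma_{ij}=|\langle x_i,x_j\rangle|^2$. Then
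\[
W:=LI+J-L\Gamma
\]
has entries in $[0,1]$. The Gram matrix of the matrices $x_ix_i^*-I/d$ is $\Gamma-J/d$, so
\[
LI+\epsilon J-W=L(\Gamma-J/d)\succeq0.
\]
As in the proof of \eqref{eq:dual}, we now consider linear dependencies. The vectors $y\in\R^n$ with $\sum_iy_ix_ix_i^*=0$ form a space of dimension at least $k$. Each satisfies $\Gamma y=0$, and taking the trace gives $Jy=0$. Thus $Wy=Ly$, and Lemma~\ref{lem:degree} applies.

Put $s:=(d-L)/h-(\kappa-1)$. We must show that $s\geq\psi(\kappa)/(22\kappa^2)-O(1/d)$. Since $\psi\leq1/4$, we may assume $s\leq1/88$. Since $s\geq1-K$, we may also assume that $d$ is large in terms of $K$. Then $L=d-O(1)$, $\epsilon=O(1/d)$ and $n=d^2/h+O(d)$, which give
\[
\Delta=\kappa+s+O(1/d),\qquad\frac{kL}{n}=\kappa+O(1/d).
\]
In particular, $\sigma=s+O(1/d)$ and $\Delta\leq1.02\kappa$. By \eqref{eq:psi} and Lemma~\ref{lem:degree},
\begin{align*}
\psi(\kappa)&\leq\psi(\Delta)+\sigma+O(1/d)\\
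&\leq(20\Delta^2+1)\sigma+O(1/d)\\
&\leq22\kappa^2\sigma+O(1/d),
\end{align*}
and the result follows. \qed
\end{prf}

To see how much more could be true, we recall three complex packings. For $j\in\{1,2,3\}$ and a prime power $q=d+j-1$, each provides at least $d^2+jd$ unit vectors in $\C^d$ with coherence at most $\sqrt q/d$. For $j=1$, take $d+1$ mutually unbiased bases \cite{WF}. For $j=2$ and $j=3$, take the standard basis together with all vectors of the form
\[
\frac{1}{\sqrt d}\big(\chi(x)\omega(x)\big)_{x\neq0}
\quad\text{or}\quad
\frac{1}{\sqrt d}\big(\chi(x)\chi'(1-x)\big)_{x\neq0,1},
\]
respectively \cite{TZZ,HDY}. Here $\chi,\chi'$ range over the multiplicative characters of $\mathbb F_q$, and $\omega$ ranges over the additive characters. The coherence estimate holds because a Gauss or Jacobi sum whose characters are not both trivial has modulus at most $\sqrt q$. In all three cases,
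\[
\mu(X)^{-2}\geq\frac{d^2}{d+j-1}\geq d-(j-1).
\]
Taking subsets of these packings with $j=\lceil\kappa\rceil$, and comparing with Theorem~\ref{thm:lev}, proves the following.

\begin{cor}\label{cor:lev}
Fix $\kappa\in[1,3]$, and let $\mu_d$ be the least coherence of $d^2+\lfloor\kappa d\rfloor$ unit vectors in $\C^d$. Then
\[
\kappa-1+\frac{\psi(\kappa)}{22\kappa^2}
\leq\liminf_{d\to\infty}\Big(d-\frac{1}{\mu_d^2}\Big)
\leq\lceil\kappa\rceil-1.
\]
In particular, the limit inferior equals the value $\kappa-1$ from \eqref{eq:lev} if and only if $\kappa$ is an integer.
\end{cor}

Thus, for fixed non-integer $\kappa\in(1,3)$ and large $d$ with $d+\lceil\kappa\rceil-1$ a prime power, the optimal coherence is $1+\Theta(1/d)$ times the Levenshtein bound. We have not optimized the constant $22$, and we do not know whether the limit inferior in Corollary~\ref{cor:lev} always equals $\lceil\kappa\rceil-1$. If so, the plateau of the orthoplex bound would be the first step of a staircase.

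\end{document}
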